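# Near Square-Root Acceleration of Nonstationary Block USSOR for Least Squares Problems with Any Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a least squares problem with two blocks of unknowns, optimal relaxation lowers the iteration count from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ bounds the block-scaled condition number of the normal equations. We prove that nearly the same gain is possible for any fixed number $p$ of column blocks, with no assumption on the rank or structure of the matrix. The relaxation parameters vary with the block and the sweep, and may be zero or negative. For every $\delta>0$, a random schedule of $O_{p,\delta}(\kappa^{1/2+\delta})$ block relaxations halves the root mean square error on all such problems, in every dimension. A single deterministic schedule attains the corresponding asymptotic rate. No momentum or auxiliary iterate is used. The exponent $1/2$ in the step count cannot be lowered, and for $p\ge3$ parameters in $[0,2]$ do not suffice. The proof gives existence, and its constants are not explicit.

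*2020 Mathematics Subject Classification.* 65F10, 65F20.

*Keywords.* Optimal parameters, least squares problems, USSOR method, rank deficiency, alternating projections.

## 1. Introduction

Consider the least squares problem
$$\min_{y\in\mathbb R^n}\|q-By\|_2,\qquad B=(B_1,\dots,B_p)\in\mathbb R^{m\times n},\tag{1}$$
where $B\neq0$ has arbitrary rank and $y$ is partitioned in the same way as the columns of $B$. A *relaxation step* on block $i$ with parameter $\omega$ is
$$y_i\leftarrow y_i+\omega B_i^\dagger(q-By).\tag{2}$$
Let $Q=\operatorname{diag}(B_1^TB_1,\dots,B_p^TB_p)$, and let $\mu_{\min}$ and $\mu_{\max}$ be the extreme nonzero eigenvalues of $Q^\dagger B^TB$. We write $\mathcal C(p,\kappa)$ for the class of problems (1), of all sizes, with $\mu_{\min}\ge1/\kappa$. Since $1\le\mu_{\max}\le p$, the number $\kappa$ bounds the condition number up to a factor $p$.

The purpose of choosing optimal parameters is to replace $\kappa$ by $\sqrt\kappa$ in the iteration count. Young's theory [20] does this for consistently ordered matrices, and Varga treated $p$-cyclic and Stieltjes matrices [17, 18]. For two blocks, optimal parameters are known for semidefinite systems [11], alternating projections [4] and block gradient descent [12]. For rank deficient least squares problems, Miller and Neumann [9] studied SOR, and Song and Song [15] studied unsymmetric SOR (USSOR). Xu and Zhang [19] optimized USSOR for the two-block augmented system under the restriction $\omega_1<1$ and obtained a square-root convergence factor. The optimal values of $\omega_1$ in their Table 1 are negative.

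These results depend on a cyclic structure or a sign pattern. For general matrices, the usual ways to gain the square root go beyond (2). They use Krylov acceleration [10], momentum [7], or, in quantum computing, an enlarged space [14]. This raises the question whether relaxation by itself can gain the square root on a general problem.

In this paper we show that it can, up to an arbitrarily small loss in the exponent, for every fixed $p$. Theorem 3.6 gives a random schedule of at most $C\kappa^{1/2+\delta}$ steps (2) that halves the root mean square error throughout $\mathcal C(p,\kappa)$. It also gives one deterministic infinite schedule with asymptotic convergence factor at most $1-c\kappa^{-1/2-\delta}$ on every problem of the class. The parameters can be confined to any interval $[-\omega_0,\omega_0]$, and $C,c>0$ depend only on $p,\delta,\omega_0$. Any group of blocks may itself be ill conditioned or linearly dependent. Negative steps have also been found useful in min-max optimization, by Shugart and Altschuler [13].

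The result concerns the order of convergence in exact arithmetic. Its constants come from a compactness argument, and we do not propose the schedules as a practical solver.

Section 2 describes the method and the operations that relaxation steps can simulate. Section 3 constructs the parameters. Section 4 gives two examples that show the limits of the theorem.

## 2. The nonstationary USSOR method

One iteration applies (2) to the blocks $1,\dots,p$ and then $p,\dots,1$. We allow every step its own parameter. A step with $\omega=0$ is skipped, so the method is specified by a *schedule*, that is, a sequence of pairs $(i_k,\omega_k)$. A *random schedule* is a finitely supported distribution on schedules of a given length.

Put $P_i=B_iB_i^\dagger$ and $H=\sum_iP_i=BQ^\dagger B^T$. Then $H$ has range $\mathcal R(B)$ and the same nonzero eigenvalues as $Q^\dagger B^TB$. We measure the error by $e=B(B^\dagger q-y)\in\mathcal R(B)$. For an idempotent $G$ let
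$$D(G,t)=I+(t-1)G,\qquad\text{so that}\quad D(G,s)D(G,t)=D(G,st),\quad D(G,e^s)=e^{sG}.$$
Step (2) multiplies the error by $D(P_i,1-\omega)$.

If $W$ is a product of factors $D(P_i,t)$ with $t>0$, then so are $W^{-1}$ and $W^*$. Hence we can relax with respect to the new idempotent $WP_iW^{-1}$. To exploit this, we work with bounded idempotents on a separable complex Hilbert space $\mathcal H$.

Let $G^\sharp$ be the orthogonal projection with the same kernel as $G$. Then $GG^\sharp=G$ and $G^\sharp G=G^\sharp$. From $G^\sharp(I-G_1^\sharp)=G^\sharp(G-G_1)(I-G_1^\sharp)$ and the same identity with $G,G_1$ interchanged, we get
$$\|G^\sharp-G_1^\sharp\|\le2\|G-G_1\|.\tag{3}$$
The operator $\Gamma=I-(G-G^*)^2\ge I$ commutes with $G$ and $G^*$, and $GG^*G=\Gamma G$. Consequently
$$G^\sharp=\Gamma^{-1}G^*G=G+\Gamma^{-1}(I-G)G^*G.\tag{4}$$

A *program* is an expression built from idempotent letters $F_1,\dots,F_p$ by the two operations below. It has a cost vector $c(G)=(c_1(G),\dots,c_p(G))$, where $c(F_i)$ is the $i$th unit vector.

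* **(C)** From $G$, $G_1$ and $t>0$, form $D(G_1,t)\,G\,D(G_1,1/t)$. The cost is $c(G)+2c(G_1)$.
* **(O)** From $G$ and a real polynomial $f$, form $G+f(\Gamma)(I-G)G^*G$. The cost is $(4\deg f+9)\,c(G)$.

Both results are idempotent, and (O) preserves the kernel. The *total cost* is $\sum_jc_j(G)$.

**Lemma 2.1.** *For $b\ge2$ and $0<\eta\le1$ there is an operation (O) of degree $O(b\log(b/\eta))$ whose result is within $\eta$ of $G^\sharp$ whenever $\|G\|\le b$.*

*Proof.* By (4), the error is $(\Gamma f(\Gamma)-I)(G^\sharp-G)$. The spectrum of $\Gamma$ lies in $[1,1+4b^2]$. Take $1-sf(s)$ to be the Chebyshev residual polynomial of this interval. □

The next lemma converts programs into relaxation steps. Limits of this kind are familiar in algebraic complexity [2].

**Lemma 2.2.** *For each program $G$ there is a constant $C_G$ with the following property. For $0<\tau\le1/2$ there is an expression $\tilde G=WF_iW^{-1}$, where $W$ is a product of factors $D(F_j,t)$ and $D(F_j^*,t)$ with $|\log t|\le C_G\log(1/\tau)$, such that*

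* *$\|\tilde G-G\|\le\tau$ whenever the letters are idempotents of norm at most $3$;*
* *the product $D(\tilde G,t)=WD(F_i,t)W^{-1}$ has at most $c_j(G)$ factors with index $j$.*

*Proof.* We use induction on the program. Operation (C) is immediate.

For (O), let $d=\deg f$. Let $G_0,G_1,G_2,\dots$ be the sequence $G^*,G,G^*,\dots$, and put $W_j=D(G_0,2)\cdots D(G_{j-1},2)$. The unique longest monomial in $W_jG_jW_j^{-1}$ is $(G^*G)^jG^*$, with coefficient $(-1/2)^j$. Since $(G^*G)^{l+1}=\Gamma^lG^*G$, there are universal polynomials $f_j$ of exact degree $j$ with
$$(I-G)W_jG_jW_j^{-1}G=f_j(\Gamma)(I-G)G^*G.$$
Write $f=\sum_{j=0}^da_jf_j$ and $Y=f(\Gamma)(I-G)G^*G$. For small $\sigma>0$,
$$V:=D(G_0,2+2\sigma a_0)\cdots D(G_d,2+2\sigma a_d)\,W_{d+1}^{-1}=I+\sigma\sum_ja_jW_jG_jW_j^{-1}+O(\sigma^2).$$
Therefore $D(G,\sigma)VD(G,1/\sigma)=I+Y+O(\sigma)$. This product has $2d+4$ factors, and $(I+Y)G(I+Y)^{-1}=G+Y$. Apply the construction to an approximant of $G$ of accuracy $\tau/C$, with $\sigma=\tau/C$ and $C$ large. □

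## 3. Near-optimal parameters of the USSOR method

Fix a large constant $K$ and put $T=\log K$. We shall replace the $p$ blocks by new ones whose small residuals are about $K$ times larger. The new $k$th block will use the old $k$th block about $K$ times, the earlier blocks a bounded but possibly huge number of times, and the later blocks not at all. Because this cost matrix is triangular, $j$ rounds cost about $K^j$ and compensate for a condition number of about $K^{2j}$.

Residuals must be followed even when the underlying equations are inconsistent. For this purpose let $\mathcal S$ be another separable Hilbert space. An *extended idempotent* is a bounded idempotent on $\mathcal H\oplus\mathcal S$ with range in $\mathcal H$. We write $X^\circ$ for the restriction of $X$ to $\mathcal H$. An *extended projection* is an extended idempotent $G$ with $G^\circ$ self-adjoint.

For an extended idempotent, put $G^\sharp=(G^\circ)^\sharp G$. This is the unique extended projection with the same kernel as $G$. Likewise, define (O) by applying it to $G^\circ$ and multiplying on the right by $G$. Lemma 2.1, with $\|G^\circ\|\le b$, and (3) remain true when their error bounds are multiplied by $1+\|G\|$.

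Programs can now be evaluated on extended idempotents, and evaluation commutes with restriction to $\mathcal H$. The value of a program vanishes on the common kernel of its letters. On bounded sets, programs are continuous in norm and in the strong-$*$ topology (strong convergence of operators and of their adjoints).

We need five lemmas. The first concerns a flow modelled on the relation between the Toda lattice and the QR factorization [16]. Given extended projections $P,E_1,\dots,E_r$, solve
$$\dot E_i(t)=[\Omega_i,E_i(t)],\qquad E_i(0)=E_i,\tag{5}$$
where $X_0=P$, $\Omega_0=0$ and
$$X_i=X_{i-1}-[E_i(t),[E_i(t),X_{i-1}]],\qquad \Omega_i=\Omega_{i-1}+[E_i(t),X_{i-1}].$$
Without an argument, $E_i$ always means the initial value.

The operator $X_i$ is the block diagonal part of $X_{i-1}$ with respect to $E_i(t)$. Along the flow, $\Omega_i^\circ$ is skew-adjoint, $E_i(t)$ is an extended projection, and $0\le X_i^\circ\le I$. The blocks mapping $\mathcal S$ to $\mathcal H$ satisfy linear equations with bounded coefficients. So the solution is global and grows at most exponentially, at a rate depending only on $r$.

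Define $g_i(t)$ and $U(t)$, equal to $I$ at $t=0$, by
$$\dot g_i=(X_i+\Omega_i)g_i,\qquad\dot U=\Omega_rU.$$
Then $g_0(t)=D(P,e^t)$ and $U^\circ$ is unitary. Since $0\le X_i^\circ\le I$,
$$\|(g_i(t)g_i(s)^{-1})^\circ\|\le e^{t-s},\qquad\|(g_i(s)g_i(t)^{-1})^\circ\|\le1\qquad(s\le t).\tag{6}$$
Finally put
$$P'=U(T)^{-1}PU(T),\qquad R=U(T)^{-1}g_r(T),\qquad\mathcal K=\bigcap_i\ker E_i.\tag{7}$$

**Lemma 3.1.** *(a) With $M_i=g_{i-1}E_ig_{i-1}^{-1}$,*
$$E_i(t)=M_i^\sharp,\qquad g_i=D(M_i,1/2)\,D(E_i(t),2)\,g_{i-1}.$$

*(b) For $x\in\mathcal K$ we have $\|P'x\|\ge\|Px\|$.*

*(c) If $E_1,\dots,E_r$ commute, then $R$ commutes with them, and for $x\in\mathcal K$,*
$$K\|PR^{-1}x\|=\|P'x\|,\qquad\|x-R^{-1}x\|\le T\|P'x\|.$$

*Proof.* (a) Put $Y_i=X_i+\Omega_i$. Since $X_i$ commutes with $E_i(t)$, we have $E_i(t)=g_iE_ig_i^{-1}$. Moreover,
$$Y_i-Y_{i-1}=-2(I-E_i(t))X_{i-1}E_i(t).\tag{8}$$
Thus $g_i(I-E_i)$ solves $\dot Z=Y_{i-1}Z$, and $E_ig_i^{-1}$ solves $\dot Z=-ZY_{i-1}$. By uniqueness,
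$$g_i(I-E_i)=g_{i-1}(I-E_i),\qquad E_ig_i^{-1}=E_ig_{i-1}^{-1}.\tag{9}$$
It follows that $E_i(t)$ and $M_i$ have the same kernel, and that $g_ig_{i-1}^{-1}=I-M_i+E_i(t)$. This equals $D(M_i,1/2)D(E_i(t),2)$ because $M_iE_i(t)=M_i$.

(b) If all $E_i(t)$ annihilate $z$, then $X_iz=(I-E_i(t))X_{i-1}z$. Together with (8), this gives
$$\|X_rz\|\le\|Pz\|,\qquad\Omega_rz=Pz-X_rz.\tag{10}$$
Let $x\in\mathcal K$. By (9), $z(t)=g_0(t)x$ equals $g_i(t)x$ for every $i$, so all $E_i(t)$ annihilate it. As $\dot z=Pz$, the derivative of $U^{-1}z$ is $U^{-1}X_rz$. This lies in $\mathcal H$ and has norm at most $e^t\|Px\|$. Hence
$$\|U(T)^{-1}z(T)-x\|\le(K-1)\|Px\|.$$
Since $\|P'U(T)^{-1}z(T)\|=K\|Px\|$, the claim follows.

(c) On a commuting tuple, $X_{j-1}$ commutes with the first $j-1$ projections, so $[\Omega_r,E_i(t)]=[\Omega_i,E_i(t)]$. The system $\dot E_i(t)=[\Omega_r,E_i(t)]$ acts by a common conjugation and so preserves commutativity. Its solution therefore solves (5), and $E_i(t)=UE_iU^{-1}$.

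The operator $R(t)=U^{-1}g_r$ satisfies $\dot R=(U^{-1}X_rU)R$, and so commutes with every $E_i$. For $x\in\mathcal K$, (9) now gives $g_0R(t)^{-1}x=g_rR(t)^{-1}x=Ux$. Applying $P$ at $t=T$ proves the equality.

By (10) with $z=Ux$,
$$\frac d{dt}\|Pz\|^2=2\operatorname{Re}\langle Pz,Pz-X_rz\rangle\ge0.$$
The derivative of $R(t)^{-1}x$ is $-g_r^{-1}X_rUx$. By (6) and (10), its norm is at most $\|PU(t)x\|\le\|P'x\|$. Integration finishes the proof. □

Part (a) allows the flow to be evaluated at almost linear cost in $K$. The recursion over scales resembles algebraic multilevel iteration [1].

**Lemma 3.2.** *Fix $r\ge0$ and $\varepsilon>0$. For all large $K$ there is a program $\Phi_r$ in $r+1$ letters, of total cost at most $K^{1+\varepsilon}$, with the following property. Let $G_0,\dots,G_r$ be extended idempotents with $\|G_i^\circ\|\le2$, and put $P=G_0^\sharp$ and $E_i=G_i^\sharp$. Then for all $x$,*
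$$\|\Phi_r(G_0,\dots,G_r)x-P'x\|\le K^{-1}\Big(\|Px\|+\sum_i\|E_ix\|\Big).\tag{11}$$

*Proof.* Given $x$, take any $\sigma>\|Px\|+\sum_i\|E_ix\|$. The maps $(\zeta,\lambda)\mapsto G_i(\zeta+\lambda x/\sigma)$ are extended idempotents on $\mathcal H\oplus\mathbb C$ of norm at most $3$. The map $(\zeta,\lambda)\mapsto\zeta+\lambda x/\sigma$ intertwines all our constructions. It therefore suffices to obtain $\|\Phi_r-P'\|\le1/K$ when all $\|G_i\|\le3$.

Fix an integer $\ell\ge(r+3)/\varepsilon$ and write $K=b^\ell$. Constants below do not depend on $K$. For $s,t\le T$, the operators $E_i(t)$, $g_i(t)^{\pm1}$ and $U(t)U(s)^{-1}$ have norm at most $K^C$.

*Step 1: the projections $E_i(t)$.* Fix $t\le T$ and put $t_j=jt/\ell$. By Lemma 3.1(a),
$$E_i(t_{j+1})=\big(VE_i(t_j)V^{-1}\big)^\sharp,\qquad V=g_{i-1}(t_{j+1})\,g_{i-1}(t_j)^{-1}.$$
By (6), the restriction of $VE_i(t_j)V^{-1}$ has norm at most $b$. Together with the formula for $g_i$, this computes all $E_i(t_j)$ from the inputs by a bounded number of operations (C) and $\sharp$.

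Replace each $\sharp$ by the operation of Lemma 2.1, with norm bound $2b$ and accuracy a sufficiently high fixed power of $1/K$. By (3), each operation magnifies earlier errors by at most $K^C$. We thus obtain $P$ and $E_i(t)$ to any prescribed power of $1/K$. Each (O) multiplies the cost by at most $\beta=Cb\log b$.

Let $\xi_{ij}$ be the total cost of $E_i(t_j)$, and let $\gamma_{ij}$ be the sum of the total costs of the factors of $g_i(t_j)$. Then $\xi_{i0},\gamma_{0j}\le\beta$ and
$$\xi_{i,j+1}\le\beta(\xi_{ij}+2\gamma_{i-1,j}+2\gamma_{i-1,j+1}),\qquad\gamma_{ij}\le\xi_{ij}+\xi_{i0}+3\gamma_{i-1,j}.$$
Induction gives $\xi_{ij},\gamma_{ij}\le C\beta^{i+j+1}$. Hence $E_i(t)$ costs at most $C\beta^{\ell+r+1}$.

*Step 2: one time step of $U$.* Let $h=T/\lceil bT\rceil\le1/b$, and fix an order $a$. Rescale the norm of $\mathcal S$ so that $P$ and all $E_i(t)$ have norm at most $2$. This changes operator norms by a factor at most $K^{C_0}$, with $C_0$ independent of $a$.

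By (5), all derivatives of $\Omega_r$ are real Lie polynomials in $P,E_1(t),\dots,E_r(t)$. The Magnus expansion [8] therefore gives universal real Lie polynomials $Z_j$ in these operators with
$$U(t+h)U(t)^{-1}=\exp\Big(\sum_{1\le j<a}h^jZ_j\Big)+O(h^a).$$
Let $d\ge1$ bound their degrees. The exponent is a Lie polynomial, with bounded coefficients, in $h^{1/d}P$ and the $h^{1/d}E_i(t)$.

By Chow's theorem [3], a connected Lie group is generated by the one-parameter subgroups of any set generating its Lie algebra. By Baire's theorem, each element of a compact set is then a product of boundedly many such factors with bounded parameters. Apply this to the free nilpotent group of step $ad$ on $r+1$ generators, and substitute the scaled operators for the generators. The discarded terms have degree greater than $ad$, so they are $O(h^a)$.

Thus $U(t+h)U(t)^{-1}$ is, up to $O(h^aK^{C_0})$ in the original norm, a product of boundedly many factors $D(P,\cdot)$ and $D(E_i(t),\cdot)$. Their parameters are positive, bounded, and depend only on $h$.

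*Step 3: assembly.* Choose first $a$ and then the accuracy in Step 1 sufficiently high. Multiplying the $\lceil bT\rceil$ products approximates $U(T)^{\pm1}$ to any prescribed power of $1/K$, because the exact partial products are bounded by $K^C$. Let $\Phi_r$ be the resulting conjugate of the approximant of $P$. Its total cost is at most $CbT\beta^{\ell+r+1}\le b^{\ell+r+3}\le K^{1+\varepsilon}$ for large $K$. □

Call a map from tuples of extended projections to extended projections *regular* if on each bounded set it is a uniform limit of programs, at any cost. Regular maps are bounded and strong-$*$ continuous on bounded sets. Keeping $K$ fixed in the last proof, and letting $h$ and the accuracies tend to zero, shows that
$$(P,E_1,\dots,E_r)\mapsto P',\qquad(P,E_1,\dots,E_r,G)\mapsto(R^{-1}GR)^\sharp$$
are regular.

Lemma 3.1(c) requires commuting projections. We obtain them by rounding the angles between two subspaces [6] to $0$ or $\pi/2$.

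**Lemma 3.3.** *Let $0<\theta\le1/2$. There are regular maps $S_\nu$, bounded on bounded sets uniformly in $\nu$, such that for any extended projections $E,G$ the sequence $S_\nu(E,G)$ converges strong-$*$ to an extended projection $\hat G$. The limit commutes with $E$ and with every operator that commutes with both $E$ and $G$. Moreover,*
$$\|\hat Gx\|\le\frac3\theta(\|Gx\|+\|Ex\|)\quad\text{for all }x,\tag{12}$$
$$\|G\zeta\|\le\|\hat G\zeta\|+\theta\|\zeta\|\quad\text{for }\zeta\in\mathcal H\cap\ker E.\tag{13}$$

*Proof.* Put $\Delta=(E-G)^2$ and $\Lambda=[E,G]$. Direct multiplication shows that $\Delta$ commutes with $E$ and $G$, that $\Lambda$ anticommutes with $I-2E$ and $I-2G$, and that
$$(I-2G)(I-2E)=I-2\Delta-2\Lambda,\qquad\Lambda^2=-\Delta(I-\Delta).$$
Write $s=\sin^2\phi$ and $\gamma=\sin\phi\cos\phi$, with $0\le\phi\le\pi/2$. Define
$$f(s)=\phi/\gamma\quad(s\le\theta^2),\qquad f(s)=(\phi-\pi/2)/\gamma\quad(s>\theta^2),$$
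with $f(0)=1$ and $f(1)=-1$. Then $|f|\le2/\theta$. Choose real polynomials $f_\nu$ converging to $f$ boundedly and pointwise on $[0,1]$, and set
$$Z_\nu=f_\nu(\Delta)\Lambda=f_\nu(\Delta^\circ)\Lambda,\qquad S_\nu=e^{Z_\nu}Ge^{-Z_\nu}.$$
Since $[E-G,[E-G,\Delta^j\Lambda]]=4\Delta^{j+1}\Lambda$, each $Z_\nu$ is a real Lie polynomial in $E,G$. Its restriction to $\mathcal H$ is skew-adjoint. The product formulas for sums and commutators show that $S_\nu$ is regular.

By the spectral theorem, $Z_\nu\to Z=f(\Delta^\circ)\Lambda$ boundedly and strong-$*$. Hence $S_\nu\to\hat G=e^ZGe^{-Z}$. Now (12) follows from $\|\hat Gx\|\le\|Gx\|+\|Zx\|$. Any operator commuting with $E$ and $G$ commutes with every $S_\nu$, and so with $\hat G$.

The identities above give
$$(I-2S_\nu)(I-2E)=e^{2Z_\nu}(I-2G)(I-2E)=u_\nu(\Delta)+v_\nu(\Delta)\Lambda,$$
where $u_\nu=\cos2(\gamma f_\nu-\phi)$ and $v_\nu=\gamma^{-1}\sin2(\gamma f_\nu-\phi)$ are entire functions of $s$. Conjugating by $I-2E$ and subtracting yields $[S_\nu,E]=\frac12v_\nu(\Delta^\circ)\Lambda$. Since $v_\nu\to0$ boundedly and pointwise on $[0,1]$, endpoints included, $\hat G$ commutes with $E$.

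Finally, $u_\nu$ tends to $1$ on $[0,\theta^2]$ and to $-1$ on $(\theta^2,1]$. For $\zeta\in\mathcal H\cap\ker E$ this gives $\hat G\zeta=\mathbf 1_{(\theta^2,1]}(\Delta^\circ)\zeta$. Since $\|G\zeta\|^2=\langle\Delta^\circ\zeta,\zeta\rangle$, (13) follows. □

A *system* is a tuple $F=(F_1,\dots,F_p)$ of idempotents on $\mathcal H$ of norm at most $2$. We extend it to $\mathcal H\oplus\mathcal H^p$ by
$$F_i(\zeta,s)=F_i(\zeta+s_i).$$
Let $\mathcal E_k$ be the set of extended projections that are norm limits of values of programs in $F_1,\dots,F_k$. It contains $F_1^\sharp,\dots,F_k^\sharp$ and is closed under regular maps. A strong-$*$ limit of a bounded sequence in $\mathcal E_k$ is called *$k$-attainable*.

Regular maps preserve $k$-attainability. So does the rounding of Lemma 3.3, because its bounds are uniform in $\nu$ and the strong-$*$ topology is metrizable on bounded sets.

From now on $K$ is large, and $\alpha\lesssim\beta$ means $\alpha\le(\log K)^c\beta$ with $c$ depending only on $p$.

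**Lemma 3.4.** *Every system has commuting extended projections $E_1,\dots,E_p$, with $E_k$ $k$-attainable, for which the following holds. Let $P_k'$ be given by (7) for the tuple $(F_k^\sharp,E_1,\dots,E_{k-1})$, and put $\rho_k(x)=\sum_{i\le k}\|P_i'x\|$. Then for $i\le k\le p$,*
$$\|E_ix\|\lesssim\rho_k(x)\ \text{ for all }x,\qquad K\|F_i^\sharp x\|\lesssim\rho_k(x)\ \text{ for }x\in\bigcap_{j\le k}\ker E_j.\tag{14}$$

*Proof.* For $k=1$ take $E_1=P_1'=F_1^\sharp$. Suppose $E_1,\dots,E_{k-1}$ have been constructed. Only the case $i=k$ of (14) needs proof.

Round $P_k'$ successively against $E_1,\dots,E_{k-1}$ by Lemma 3.3, with $\theta=1/(2pT)$. The result $G$ is $k$-attainable and commutes with all these projections. Let $\mathcal K'=\ker G\cap\bigcap_{i<k}\ker E_i$. By (12), (13) and the induction hypothesis,
$$\|Gx\|\lesssim\rho_k(x),\qquad\|P_k'\zeta\|\le\frac{\|\zeta\|}{2T}\quad(\zeta\in\mathcal H\cap\mathcal K').\tag{15}$$
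For any $x$, put $x_0=(I-G)\prod_{i<k}(I-E_i)x\in\mathcal K'$. Then $x-x_0\in\mathcal H$, and by commutativity its norm is at most $\|Gx\|+\sum_{i<k}\|E_ix\|$. Thus
$$\|x-x_0\|+\|P_k'x_0\|\lesssim\rho_k(x).\tag{16}$$

With $R$ from (7), set $M=R^{-1}GR$ and $E_k=M^\sharp$. This projection is $k$-attainable. For $i<k$, Lemma 3.1(c) shows that $M$ commutes with $E_i$. Hence $\ker M^\circ$ reduces $E_i^\circ$, and
$$E_iE_k=(M^\circ)^\sharp E_iM=E_kE_i.$$
The common kernel of $E_1,\dots,E_k$ is $R^{-1}\mathcal K'$. By Lemma 3.1(c) and (16),
$$\|E_kx\|\le\|x-R^{-1}x_0\|\le\|x-x_0\|+T\|P_k'x_0\|\lesssim\rho_k(x).$$

Now let $x=R^{-1}z$ with $z\in\mathcal K'$. Then $z-x_0\in\mathcal H\cap\mathcal K'$ and $\|z-x\|\le T\|P_k'z\|$. So (15) gives
$$\|P_k'z\|\le\|P_k'x_0\|+\tfrac12\|P_k'z\|+\|x-x_0\|.$$
Therefore $K\|F_k^\sharp x\|=\|P_k'z\|\lesssim\rho_k(x)$. □

The limits in Lemma 3.4 need not be uniform over systems. Randomization restores uniformity. Call a tuple of programs $\Psi=(\Psi_1,\dots,\Psi_p)$ *admissible* if
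$$\Psi_k=\Phi_{k-1}(F_k,G_1,\dots,G_{k-1}),$$
where each $G_i$ is a program in $F_1,\dots,F_i$ whose value on every system has norm at most $2$ on $\mathcal H$. By (11), $\Psi$ maps systems to systems. Also
$$c_k(\Psi_k)\le K^{1+\varepsilon},\qquad c_j(\Psi_k)=0\quad(j>k).\tag{17}$$
For $v\in\mathcal H$ define
$$|v|_F=\sup\Big\{|\langle v,\zeta\rangle|:\ \zeta\in\mathcal H,\ \sum_i\|F_i^\sharp\zeta\|^2\le1\Big\}.$$

**Lemma 3.5.** *There is $c=c(p)$ such that, for each $\varepsilon>0$ and all large $K$, some finitely supported distribution on admissible tuples satisfies*
$$\mathbb E\,|v|_{\Psi(F)}^2\le L^2\big(\|v\|^2+K^{-2}|v|_F^2\big),\qquad L=(\log K)^c,\tag{18}$$
*for every system $F$ and every $v$.*

*Proof.* Put $\mathcal P=\operatorname{diag}(F_i^\sharp)$ on $\mathcal H^p$, and $A\zeta=(F_i^\sharp\zeta)_i$ for $\zeta\in\mathcal H$. For admissible $\Psi$, define $Js=(\Psi_k(0,s))_k$. The entries of $J$ are polynomials in the $F_i$ and $F_i^*$ that do not depend on the system.

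*Step 1: $J$ is bounded below.* A program vanishes on the common kernel of its letters. Hence $J$ is block lower triangular, $J=J\mathcal P$, and $(\Psi_k\zeta)_k=JA\zeta$.

If only the $k$th component of $s$ is nonzero, then $G_1,\dots,G_{k-1}$ annihilate $(0,s)$. Lemma 3.1(b) and (11) give $\|\Psi_k(0,s)\|\ge\frac12\|F_k^\sharp s_k\|$. By forward substitution, $\|Js\|\ge c_0\|\mathcal Ps\|$ for all $s$, where $c_0>0$ depends only on $p$ and a bound for $\|J\|$. Thus
$$Z_\Psi=(J^*J+I-\mathcal P)^{-1}$$
exists, with a bound depending on the same quantities.

If $|v|_F<\infty$, then $v=A^*w$ for some $w=\mathcal Pw$ with $\|w\|=|v|_F$. By the Cauchy–Schwarz inequality, $|\langle v,\zeta\rangle|^2\le\langle Z_\Psi w,w\rangle\|JA\zeta\|^2$. Since $\|\Psi_k\zeta\|\le2\|\Psi_k^\sharp\zeta\|$, we obtain
$$|v|^2_{\Psi(F)}\le4\langle Z_\Psi w,w\rangle.\tag{19}$$

*Step 2: a fixed system.* Take the $E_i$ from Lemma 3.4, and programs $G_{i,\nu}$ whose values converge boundedly and strong-$*$ to $E_i$. After appending a sufficiently accurate operation (O), we may assume that each $G_{i,\nu}$ has norm at most $2$ on every system. This does not change the limits.

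The corresponding admissible tuples $\Psi^\nu$ converge boundedly and strong-$*$ to $\Psi_k^\infty=\Phi_{k-1}(F_k,E_1,\dots,E_{k-1})$. Let $J_\infty$ and $Z_\infty$ be the operators associated with this limit. The bound in Step 1 is uniform in $\nu$, so $Z_{\Psi^\nu}\to Z_\infty$ strongly.

Let $x=(0,s)$ and write $\prod_i(I-E_i)x=(\zeta,s)$. Applying (14) to $x$ and to $(\zeta,s)$ gives
$$\|\zeta\|+K\|\mathcal Ps+A\zeta\|\lesssim\rho_p(x).$$
In particular $\|F_i^\sharp x\|+\|E_ix\|\lesssim\rho_p(x)$. For large $K$, the errors in (11) therefore add up to at most $\rho_p(x)/2$, and so $\rho_p(x)\le2\sqrt p\,\|J_\infty s\|$.

For $w=\mathcal Pw$ we have $\langle w,s\rangle=\langle w,\mathcal Ps+A\zeta\rangle-\langle A^*w,\zeta\rangle$. Hence, for some $L_1\lesssim1$ independent of the system,
$$|\langle w,s\rangle|^2\le L_1^2\big(\|A^*w\|^2+K^{-2}\|w\|^2\big)\|J_\infty s\|^2.$$
Take $s=Z_\infty w$, for which $\|J_\infty s\|^2\le\langle Z_\infty w,w\rangle$. This yields
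$$\inf_\Psi\langle Z_\Psi w,w\rangle\le\langle Z_\infty w,w\rangle\le L_1^2\big(\|A^*w\|^2+K^{-2}\|w\|^2\big).\tag{20}$$

*Step 3: all systems at once.* Let $\mathfrak A$ be the universal unital $C^*$-algebra generated by $p$ idempotents of norm at most $2$. It is separable. By (4) and Step 1,
$$Y_\Psi=\mathcal PZ_\Psi\mathcal P-L_1^2(AA^*+2K^{-2}I)$$
is a self-adjoint element of $M_p(\mathfrak A)$. By the GNS construction, every state $\varphi$ of $M_p(\mathfrak A)$ is a vector state on $\mathcal H^p$ for some system. Thus (20) gives $\inf_\Psi\varphi(Y_\Psi)<0$ for every state.

If the convex hull of the $Y_\Psi$ missed the open cone of strictly negative elements, the Hahn–Banach theorem would give a state that is nonnegative on every $Y_\Psi$. So some finite convex combination of the $Y_\Psi$ is negative. Use its weights as the distribution. Then (19) proves (18) with any $L^2\ge8L_1^2$. □

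**Theorem 3.6.** *Let $p\ge2$, $\delta>0$ and $0<\omega_0<1$. There is $C=C(p,\delta,\omega_0)$ such that for every $\kappa\ge2$ the following hold with some $N\le C\kappa^{1/2+\delta}$.*

*(a) There is a random schedule of $N$ steps, with all $|\omega_k|\le\omega_0$, such that*
$$\mathbb E\|e_N\|^2\le\tfrac14\|e_0\|^2$$
*for every problem in $\mathcal C(p,\kappa)$ and every initial vector.*

*(b) There is a deterministic infinite schedule, with all $|\omega_k|\le\omega_0$, such that for every problem in $\mathcal C(p,\kappa)$ and every initial vector the iterates converge to a least squares solution, and*
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le2^{-1/N}.$$

*The schedules depend only on $p,\delta,\omega_0$ and $\kappa$.*

*Proof.* (a) Take $\varepsilon=\delta$. Fix $K$ so large that Lemma 3.5 holds, $K\ge2L$, and
$$\frac{(1+\delta)\log K}{2\log(K/L)}<\frac12+\delta.\tag{21}$$
Starting from $F^{(0)}=(P_1,\dots,P_p)$, form systems $F^{(1)},F^{(2)},\dots$ by applying independent random tuples from Lemma 3.5. Stop at
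$$j_*=\Big\lceil\frac{\log\kappa}{2\log(K/L)}\Big\rceil.$$
For $v\in\mathcal R(B)$ we have $|v|^2_{F^{(0)}}=v^TH^\dagger v\le\kappa\|v\|^2$. Iterating (18) gives
$$\mathbb E|v|^2_{F^{(j_*)}}\le3L^2\|v\|^2.$$
Put $\Pi_i=(F_i^{(j_*)})^\sharp$. By definition, $\|v\|^2\le|v|_{F^{(j_*)}}(\sum_i\|\Pi_iv\|^2)^{1/2}$. The Cauchy–Schwarz inequality then gives $\mathbb E\sum_i\|\Pi_iv\|^2\ge\|v\|^2/(3L^2)$. With $i$ chosen uniformly and independently,
$$\mathbb E\|D(\Pi_i,1/2)v\|^2\le(1-4\eta)\|v\|^2,\qquad\eta=\frac1{16pL^2}.\tag{22}$$

It remains to realize $D(\Pi_i,1/2)$ by steps (2). Approximate $\Pi_i$ within $\eta$ by one operation (O) on $F_i^{(j_*)}$. Replace this program, and the programs in every round, by their approximants from Lemma 2.2 with accuracy $\tau$.

Only finitely many programs occur, independently of $\kappa$. They have a common Lipschitz constant on tuples of norm at most $3$. So the choice $\tau=C^{-j_*}$, with $C$ large, keeps all accumulated errors below $\eta$. We obtain a product $W$ of factors $D(P_k,t)$, with $|\log t|\le Cj_*$, such that $\|W-D(\Pi_i,1/2)\|\le\eta$. By (22),
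$$(\mathbb E\|Wv\|^2)^{1/2}\le(1-\eta)\|v\|.$$

Let $n_k^{(j)}$ bound the number of original factors in one relaxation of the $k$th idempotent after $j$ rounds. By (17) and Lemma 2.2, we may take $n_k^{(0)}=1$ and
$$n_k^{(j+1)}=K^{1+\delta}n_k^{(j)}+C\sum_{i<k}n_i^{(j)}.$$
Hence $n_k^{(j)}\le C(j+1)^pK^{(1+\delta)j}$. Each factor $D(P_k,t)$ splits into $O(j_*)$ equal factors with $|\omega|\le\omega_0$. By (21), $W$ needs at most $C\kappa^{1/2+\delta}$ steps.

Since $W$ preserves $\mathcal R(B)$, a bounded number of independent repetitions gives the factor $1/4$. Padding with zero steps makes all outcomes the same length $N$.

(b) Call an outcome of the schedule in (a) a *cycle*, and draw cycles independently. For each $l$, cut the sequence into consecutive groups of $l$ cycles. By the strong law of large numbers, almost surely every possible group has limiting frequency equal to its probability, for all $l$ at once. Fix one realization with this property. The choice does not involve $B$.

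For a given problem, let $W_l$ be the error operator of $l$ random cycles, restricted to $\mathcal R(B)$. It is invertible. Summing (a) over an orthonormal basis gives $\mathbb E\|W_l\|^2\le4^{-l}\operatorname{rank}B$. By submultiplicativity and Jensen's inequality, the fixed realization satisfies
$$\limsup_{k\to\infty}\frac{\log\|e_k\|}k\le\frac{\mathbb E\log\|W_l\|}{lN}\le-\frac{\log2}N+\frac{\log\operatorname{rank}B}{2lN}.$$
Let $l\to\infty$. The increments in (2) are $O(\|e_k\|)$, so they are summable. The iterates therefore converge, and their limit has $e=0$. □

**Remark 3.7.** The estimates use only that the $P_i$ are orthogonal projections and that the nonzero eigenvalues of their sum are at least $1/\kappa$. The same schedules therefore apply to block SOR for consistent symmetric positive semidefinite systems, to block Kaczmarz for consistent systems, and to relaxed alternating projections onto $p$ subspaces.

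## 4. Examples

Two exact examples show what cannot be improved in Theorem 3.6(a). Both extend to larger $p$ by adding zero blocks.

**Example 4.1.** This is the usual Chebyshev argument. Let $B_1=(1,0)^T$, $B_2=(\cos\phi,\sin\phi)^T$ and $e_0=(0,1)^T$, with $0<\phi\le\pi/2$. For any random schedule of length $N$, the quantity $\mathbb E\|e_N\|^2$ is an even trigonometric polynomial in $2\phi$ of degree at most $2N$. It is therefore a polynomial $f$ of degree at most $2N$ in $s=\sin^2\phi$, and $f(0)=1$.

Here $\mu_{\min}=1-\cos\phi\ge s/2$. For $\kappa\ge4$, the bound in Theorem 3.6(a) forces $0\le f\le1/4$ on $[2/\kappa,1]$. By the extremal property of the Chebyshev polynomial $T_{2N}$,
$$T_{2N}\Big(\frac{\kappa+2}{\kappa-2}\Big)\ge4.$$
Hence $N\ge c\sqrt\kappa$, whatever real parameters are used.

**Example 4.2.** This example is a finite version of the tree representation behind Haagerup's positive definite functions [5]. Let $\kappa\ge12$, $\sigma^2=2/\kappa$ and $N\ge1$.

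Take a tree of depth $N$ in which the root $o$ has three children and every other inner vertex has two. Give each leaf two further edges, ending at fictitious vertices. Colour the edges so that each true vertex meets each of three colours once.

The rows of $B$ are indexed by the true vertices, with unit vectors $u_a$. Put $u_b=0$ for fictitious $b$. An edge from a parent $a$ to a child $b$ contributes the column $u_a-u_b$, except that a root edge contributes $\sigma u_o-u_b$. Let $B_i$ consist of the columns of colour $i$, which are mutually orthogonal.

Given $x$, put $z_o=\sigma x_o$, $z_a=x_a$ at the other true vertices, and $z_b=0$ at fictitious ones. Since $(z_a-z_b)^2\ge\frac13z_a^2-\frac12z_b^2$,
$$x^THx\ge\frac12\sum_{\text{edges}}(z_a-z_b)^2\ge\frac12z_o^2+\frac1{12}\sum_{a\ne o}z_a^2\ge\frac{\|x\|^2}\kappa.$$
So the problem belongs to $\mathcal C(3,\kappa)$, and we may take $e_0=u_o$.

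Let $R_i=I-2P_i$ and $\lambda=(\kappa-2)/(\kappa+2)$. Apply $l\le N$ of these reflections to $u_o$, with no two consecutive ones equal and with $R_i$ last. The result is $\lambda^lu_o$ plus a vector supported on vertices of depth at most $l$ whose parent edge has colour $i$. This follows by induction, because the next reflection moves each such vertex to one of its children.

Since $R_i^2=I$, every product $W$ of at most $N$ reflections satisfies $u_o^TWu_o\ge\lambda^N$. For $\omega\in[0,2]$, the matrix $I-\omega P_i$ is a convex combination of $I$ and $R_i$. Therefore
$$\|e_N\|\ge\Big(\frac{\kappa-2}{\kappa+2}\Big)^N\|e_0\|$$
for every schedule with parameters in $[0,2]$, even one chosen with full knowledge of the problem.

**Corollary 4.3.** *Fix $p\ge3$ and an interval $\mathcal I\supseteq[0,2]$. Let $N(\kappa)$ be the least length of a random schedule, with parameters in $\mathcal I$, that halves the root mean square error throughout $\mathcal C(p,\kappa)$. As $\kappa\to\infty$,*
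$$N(\kappa)=\Theta(\kappa)\ \text{ if }\mathcal I=[0,2],\qquad N(\kappa)=\kappa^{1/2+o(1)}\ \text{ otherwise}.$$

*Proof.* The lower bounds are Examples 4.2 and 4.1. A step with $\omega=1$ on a uniformly chosen block multiplies the mean square error by at most $1-1/(p\kappa)$, which gives the first upper bound. If $\mathcal I$ contains a negative number, the second upper bound is Theorem 3.6(a). If $\mathcal I$ contains a number greater than $2$, take $\omega_0$ small and replace each step with parameter $\omega<0$ by two steps on the same block, with parameters $2$ and $2-\omega$. □

## References

[1] O. Axelsson, P. S. Vassilevski, Algebraic multilevel preconditioning methods I, *Numer. Math.* 56 (1989) 157–177.

[2] K. Bringmann, C. Ikenmeyer, J. Zuiddam, On algebraic branching programs of small width, *J. ACM* 65 (2018), Article 32.

[3] W.-L. Chow, Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung, *Math. Ann.* 117 (1939) 98–105.

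[4] M. Fält, P. Giselsson, Optimal convergence rates for generalized alternating projections, *Proc. 56th IEEE Conference on Decision and Control*, 2017.

[5] U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, *Invent. Math.* 50 (1979) 279–293.

[6] P. R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.* 144 (1969) 381–389.

[7] Y. T. Lee, A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, *Proc. 54th IEEE Symposium on Foundations of Computer Science*, 2013.

[8] W. Magnus, On the exponential solution of differential equations for a linear operator, *Comm. Pure Appl. Math.* 7 (1954) 649–673.

[9] V. A. Miller, M. Neumann, Successive overrelaxation methods for solving the rank deficient linear least squares problem, *Linear Algebra Appl.* 88–89 (1987) 533–557.

[10] K. Morikuni, Inner-iteration preconditioning with a symmetric splitting matrix for rank-deficient least squares problems, arXiv:1504.00889.

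[11] I. V. Oseledets, M. V. Rakhuba, A. Uschmajew, Local convergence of alternating low-rank optimization methods with overrelaxation, arXiv:2111.14758.

[12] L. Peng, W. Yin, Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares, arXiv:2405.16020.

[13] H. Shugart, J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.

[14] R. D. Somma, S. Boixo, Spectral gap amplification, arXiv:1110.2494.

[15] Y. Song, J. Song, USSOR methods for solving the rank deficient linear least squares problem, *Calcolo* 54 (2017) 95–115.

[16] W. W. Symes, The QR algorithm and scattering for the finite nonperiodic Toda lattice, *Physica D* 4 (1982) 275–280.

[17] R. S. Varga, $p$-cyclic matrices: a generalization of the Young–Frankel successive overrelaxation scheme, *Pacific J. Math.* 9 (1959) 617–628.

[18] R. S. Varga, Orderings of the successive overrelaxation scheme, *Pacific J. Math.* 9 (1959) 925–939.

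[19] P.-B. Xu, N.-M. Zhang, A note on the optimal parameters of USSOR method for solving linear least squares problems, *Filomat* 33 (2019) 5441–5450.

[20] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
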